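# Characterizing Finite Trigger Graphs via Cores

Claude

*Autonomous unpublished manuscript*

## Abstract

A trigger graph is an acyclic plan for executing the rules of a knowledge base. Tsamoura, Carral, Malizia and Urbani state that a finite program of existential rules has a finite instance-independent trigger graph iff it is bounded, and that it is bounded iff it is term-depth bounded and first-order rewritable. These notions refer to databases over the extensional predicates, and we take the chase that stops at logical equivalence. We give a self-contained proof of this theorem. Three of its four implications take a few lines each. For the fourth, the published argument applies a rewriting to an instance with intensional facts, which its hypothesis does not allow. We instead move the core of the chase into a bounded number of rounds. This part is longer than the argument it replaces, but it needs no additional hypothesis.

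## 1 Introduction

**Motivation.** The chase materializes a knowledge base by firing its rules in rounds. A *trigger graph* (TG), introduced by Tsamoura et al. [1], fixes in advance which rule is applied to the output of which other rules. If one finite TG serves all databases, then reasoning needs no recursion. The main structural theorem of [1] says when this is possible:
$$\mathsf{FTG}=\mathsf{BDD}=\mathsf{TDB}\cap\mathsf{FUS}.$$
The four classes contain, in order, the programs with a finite TG, with a bounded number of chase rounds, with bounded term depth, and with first-order rewritings.

**Problem.** In [1], a rewriting has to be correct only on databases of extensional facts. The proof of $\mathsf{TDB}\cap\mathsf{FUS}\subseteq\mathsf{BDD}$ given there evaluates a rewriting on an intermediate result of the chase, about which this hypothesis says nothing. The analogous theorem of Bourhis et al. [2] assumes rewritings that are correct on all instances. Section 2 shows that the difference matters.

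**Our approach.** We name each null by the trigger that creates it. The facts computed by a TG are then literally facts of the chase, and three implications follow directly. For the fourth, rewritability places a copy of every small piece of the core in an early round. We use the depth bound to assemble these copies into one.

**Contributions.** We prove the theorem for the classes of [1], with the equivalent chase. The only outside fact we use is that the chase answers conjunctive queries. The proof is a simplification only in part.

- We prove $\mathsf{FTG}=\mathsf{BDD}\subseteq\mathsf{TDB}\cap\mathsf{FUS}$ more briefly than [1], and without its appeal to [4] (Section 4). We also recall the short, known proof of the converse inclusion for rewritings that hold on all instances.
- We prove the converse inclusion for rewritings that hold only on extensional databases (Section 5). This proof is longer and more involved than the arguments in [1, 2]. Those arguments do not cover this case, and we know of no other that does.

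## 2 Motivating Example

The known argument *freezes* the first $i$ rounds of the chase, that is, it turns their nulls into constants. It then uses a rewriting to show that every fact over these terms is derived a fixed number of rounds later.

**Example 1.** Let $e$ be the only extensional predicate of the program
$$
\begin{aligned}
e(X,Y)&\to\exists Z.\,F(Y,Z) &&(r_1)\\
e(X,Y)&\to\exists W.\,E(X,Y,W) &&(r_2)\\
E(X,Y,W)\wedge F(X,Z)&\to F(Y,Z) &&(r_3)\\
E(X,Y,W)\wedge F(U,Z)&\to F(U,W) &&(r_4)
\end{aligned}
$$
All nulls are created in round 1. The first argument of an $F$-fact is always the target of an edge. After round 2, we have $F(u,w)$ for every such target $u$ and every null $w$ of $r_2$. Sending all nulls of $r_1$ to one null of $r_2$ therefore maps every later round into round 2. So the program is bounded, and hence rewritable.

Now take the path $e(c_0,c_1),\dots,e(c_{n-1},c_n)$ with $n\ge2$, and let $z$ be the null that $r_1$ creates for the first edge. Freeze round 1, so that $F(c_n,z)$ becomes a ground query. No extensional database entails a ground $F$-fact, so this query is its own rewriting. The frozen instance entails the query but does not satisfy that rewriting.

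Thus step 6(b) in the proof of this inclusion, in the technical report of [1], fails. Requiring rewritings to hold on all instances would not save the theorem. On such instances, entailing $F(c_n,z)$ can require an arbitrarily long $E$-path, so this bounded program would no longer be rewritable.

If the rounds are continued, $F(c_n,z)$ first appears in round $n$. The program is bounded because $z$ has a better substitute. Our proof finds such substitutes in general.

## 3 Preliminaries

Predicates are *extensional* or *intensional*. A *base instance* is a finite set of extensional facts over constants. A *rule* is constant-free. Its head is one intensional atom, possibly with existential variables, and its nonempty body has only extensional or only intensional atoms. A *program* is a finite set of rules. We fix a program $P$ and a number $a\ge1$ that bounds its arities and the numbers of body atoms and of variables in each rule.

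Homomorphisms fix constants, and $I\to J$ means that there is one from $I$ to $J$. Boolean conjunctive queries (BCQs) may contain constants. We read a finite set of facts as a BCQ by treating its nulls as variables.

A *trigger* for a rule $r$ in $I$ is a homomorphism $h$ from the body of $r$ to $I$. It *produces* the fact obtained from the head by applying $h$ and replacing each existential variable $Z$ with the null $f_{r,Z}(\vec t)$. The *arguments* $\vec t$ are the images of all body variables. The produced fact is the *birth fact* of these nulls. Constants have *depth* 1. A null is one deeper than its deepest argument, and has depth 2 if it has no arguments.

Let $\mathrm{Ch}^0(B)=B$, and let $\mathrm{Ch}^{i+1}(B)$ add to $\mathrm{Ch}^i(B)$ all facts produced by triggers in it. Let $\mathrm{Ch}(B)$ be the union of all rounds. Then $(P,B)\models Q$ iff $Q\to\mathrm{Ch}(B)$, for every BCQ $Q$ [6]. Induction on $i$ gives two further facts.

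- **(F1)** If a null occurs in $\mathrm{Ch}^i(B)$, then so do its birth fact and its arguments.
- **(F2)** A map on constants that sends $B$ into $B'$, when applied inside terms, sends $\mathrm{Ch}^i(B)$ into $\mathrm{Ch}^i(B')$ and preserves depth.

Several chase variants appear in [1]. We use its *equivalent chase*, whose stopping test is the one used there to prove boundedness. It stops at
$$N(B)=\min\{k:\mathrm{Ch}^{k+1}(B)\to\mathrm{Ch}^k(B)\},$$
which may be infinite. We still write $\mathrm{Ch}^i(B)$ for $i>N(B)$.

## 4 Trigger Graphs and Bounded Programs

**Definition 2.** An *execution graph* $G$ is an acyclic graph whose nodes are labelled with rules. Each node $v$ computes a set $v(B)$.

- If its rule has an extensional body, then $v$ has no parents, and $v(B)$ consists of the facts produced by the rule's triggers in $B$.
- Otherwise $v$ has a parent $u_j$ for the $j$-th body atom, whose rule has that atom's predicate in its head. The set $v(B)$ consists of the facts produced by the triggers that send the $j$-th body atom into $u_j(B)$ for every $j$.

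Put $G(B)=B\cup\bigcup_v v(B)$. The graph is a *TG for $P$* if $G(B)$ and $(P,B)$ entail the same BCQs for every base instance $B$.

**Definition 3.** In the following, $B$ ranges over base instances. The program $P$ is

- $\mathsf{FTG}$ if it has a finite TG;
- $\mathsf{BDD}$ if there is a $k$ with $N(B)\le k$ for all $B$;
- $\mathsf{TDB}$ if there is a $d$ such that, for all $B$ and all integers $i\le N(B)$, the terms of $\mathrm{Ch}^i(B)$ have depth at most $d$;
- $\mathsf{FUS}$ if every BCQ $Q$ has a *rewriting*, that is, a finite union $Q'$ of BCQs such that $(P,B)\models Q$ iff $B\models Q'$ for all $B$.

**Theorem 4.** *With these definitions, a program is $\mathsf{FTG}$ iff it is $\mathsf{BDD}$, and it is $\mathsf{BDD}$ iff it is both $\mathsf{TDB}$ and $\mathsf{FUS}$.*

The proofs of the intermediate statements are in the appendix. We start from the core of a chase that stops.

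**Lemma 5.** *If $N=N(B)$ is finite, then there are $K\subseteq\mathrm{Ch}^N(B)$ and a homomorphism $\rho:\mathrm{Ch}(B)\to K$ such that every endomorphism of $K$ is an automorphism, and $\rho(f(\vec t))$ depends only on $f$ and $\rho(\vec t)$.*

A finite graph computes a subset of a fixed round, and every round is computed by a finite graph. With Lemma 5, this gives the first half of the theorem.

**Proposition 6.** *$P$ is $\mathsf{FTG}$ iff it is $\mathsf{BDD}$. If it is $\mathsf{BDD}$, then it is $\mathsf{TDB}$ and $\mathsf{FUS}$.*

We use rewritability only through the next lemma.

**Lemma 7.** *Let $P$ be $\mathsf{FUS}$. For every $n$ there is a $c$ with the following property. If $B$ is a base instance and $Q\subseteq\mathrm{Ch}(B)$ has at most $n$ facts, all over predicates of $P$, then $Q\to\mathrm{Ch}^c(D)$ for some $D\subseteq B$ with $|D|\le c$.*

For comparison, we record what the freezing argument of [1, 2] proves. It is not used later.

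**Proposition 8.** *If $P$ is $\mathsf{TDB}$ and has rewritings that are correct on all finite null-free instances, then it is $\mathsf{BDD}$.*

## 5 Bounding the Chase via Cores

Throughout this section and Appendix B, $P$ is $\mathsf{FUS}$ and $\mathsf{TDB}$ with depth bound $d$. Fix a base instance $B$. We may assume that it uses only predicates of $P$, since other facts do not affect $N(B)$. Write $C^i$, $C$ and $N$ for $\mathrm{Ch}^i(B)$, $\mathrm{Ch}(B)$ and $N(B)$.

Only finitely many facts over the constants of $B$ have depth at most $d$, so $N$ is finite. Take $K$ and $\rho$ from Lemma 5, and let $\Gamma$ be the automorphism group of $K$. For every endomorphism $g$ of $C$, the restriction $\rho g|_K$ belongs to $\Gamma$.

A quantity is *bounded* if it has a bound that depends only on $P$ and on the bounds assumed in the statement at hand, and never on $B$. A term or fact of $C$ is *early* if it occurs in $C^k$ for a bounded $k$. It is *shallow* if its terms have depth at most $d$. Let $w$ bound the number of subterms of a shallow term.

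We use each lemma for finitely many values of the bounds, all determined by $P$. So some $k^*$, depending only on $P$, exceeds every bounded round number below. If $N\le k^*$, there is nothing to prove. **We therefore assume $N>k^*$, so that all early terms are shallow.** The terms of $K$ are shallow too.

### 5.1 Extending homomorphisms

The nulls created by one trigger form a *block*, and each constant is a block by itself. For a block $b$, let $b^+$ consist of its terms and their arguments, so that $|b^+|\le a$. For a set $T$ of terms, let $\beta(T)$ be the set of birth facts of all nulls that are subterms of members of $T$.

A homomorphism from a subset of $C$ to $C$ has *delay* $c$ if, for every $i$, it sends the facts of $C^i$ in its domain into $C^{i+c}$. We allow $c=\infty$. A *$c$-move* is an endomorphism $g$ of $C$ of delay $c$ with $\rho g=\rho$.

Let $L(j,k)$ be the set of terms $t_0$ that start a chain $t_0,\dots,t_j$ in which each term is an argument of the next and $t_j$ occurs in $C^k$. Thus $L(0,k)$ is the set of terms of $C^k$, and $L(d,k)$ is empty for bounded $k$. By (F1), $L(j,k)$ is closed under subterms. The arguments of its members lie in $L(j+1,k)$.

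**Lemma 9.**

*(a) A homomorphism $\varphi:\beta(T)\to C$ of delay $c$ extends to an endomorphism of $C$ of delay $c$. If $\rho\varphi=\rho$ on $\beta(T)$, then it extends to a $c$-move.*

*(b) If $t\in L(j,k)$ and an endomorphism $g$ of $C$ has delay $c$ on $\beta(\{t\})$, then $g(t)\in L(j,k+c)$.*

*(c) Let $\varphi$ be a map on a subterm-closed set $T$ of terms of $C$. Suppose that for every block $b$ meeting $T$, some endomorphism $g_b$ of delay $c$ agrees with $\varphi$ on $b^+\cap T$. Then $\varphi$ extends to an endomorphism of delay $c$.*

Part (c) says that different blocks can be moved independently, provided that we agree on their arguments.

### 5.2 Choosing representatives

Lemma 7 yields early copies of pieces of $K$, but only up to an automorphism. The next lemma lets us remove this ambiguity by copying whole orbits.

**Lemma 10.** *The $\Gamma$-orbits of terms of $K$ have bounded size.*

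A term may lie in many pieces, and each piece may send it to a different place. By applying Lemma 7 to several copies of $B$, we show that a few places suffice.

**Lemma 11.** *Let $S$ be a bounded set of shallow terms and let $n$ be bounded. There is a bounded set $Y$ of early terms such that every set $Q$ of at most $n$ shallow facts has a homomorphism to early facts that sends the terms of $S$ occurring in $Q$ into $Y$.*

Merging these places gives one representative $s(u)$ for each term $u$ of $K$.

**Lemma 12.** *There are a bounded $c$ and a map $s$ from the terms of $K$ to the terms of $C$ with the following property. For every set $X$ of shallow terms inside one block, some $c$-move either agrees with $s\rho$ on $X$ or spreads $X$ over at least two blocks.*

### 5.3 Collapsing the chase

We now move all early terms at once, treating arguments before the nulls built from them.

**Lemma 13.** *For every $j\le d$ and every bounded $k$, there is an endomorphism $\sigma$ of $C$ of bounded delay such that, on $L(j,k)$, the value $\sigma(t)$ depends only on $\rho(t)$.*

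*Proof of Theorem 4.* By Proposition 6, it remains to bound $N$. Let $\alpha$ be a fact of $K$. Its orbit $\Gamma\alpha$ is bounded by Lemma 10. By Lemmas 7 and 9(a), some endomorphism $g$ of $C$ sends this orbit to early facts (a *lifting*; see Appendix B). With $\theta=\rho g|_K$, the early fact $g\theta^{-1}(\alpha)$ is sent to $\alpha$ by $\rho$. Hence $K=\rho(C^k)$ for a bounded $k$.

Take $\sigma$ from Lemma 13 for $L(0,k)$, with delay $c'$. Then $\rho(t)\mapsto\sigma(t)$, for terms $t$ of $C^k$, is a well-defined homomorphism $K\to C^{k+c'}$. Composing it with $\rho$ gives $C\to C^{k+c'}$, so $N\le k+c'$. ∎

## 6 Related Work

Theorem 4, the graphs $G^k$ of Appendix A and the freezing argument appear in [1]. The closest earlier result is due to Bourhis et al. [2]. For the oblivious and semi-oblivious chase over arbitrary instances, they show that boundedness amounts to termination together with rewritability. The key step of Proposition 8 is their Lemma 10, and it is also Exercise 14 in the arXiv version of [3].

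Leclère et al. [4] relate boundedness to rewritability and finite universal models. Ostropolski-Nalewaja et al. [3] state as a conjecture that these two properties imply boundedness, and they prove it for local theories. We do not address that conjecture, since our proof depends on the depth bound.

Several of our tools are standard. Naming nulls by terms follows the Skolem chase [9], and Lemma 5 is the usual construction of a core [8]. Lemma 7 is a form of the link between rewritability and bounded derivation depth [5]. Building a rewriting from small subinstances appears in [3]. Lemma 9(a) adds round counts to the technique of Gottlob and Nash [7] for extending a homomorphism from a set of nulls closed under parents and siblings. We have not found Lemmas 10–13 in the literature.

## 7 Conclusion

For the equivalent chase, the characterization of finite trigger graphs holds with all classes defined over base instances. Three implications are elementary. We proved the fourth by assembling an early copy of the core, and we leave open whether it has a proof as short as that of Proposition 8.

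## References

[1] E. Tsamoura, D. Carral, E. Malizia, J. Urbani. Materializing knowledge bases via trigger graphs. *PVLDB* 14(6):943–956, 2021. Technical report: arXiv:2102.02753.

[2] P. Bourhis, M. Leclère, M.-L. Mugnier, S. Tison, F. Ulliana, L. Gallois. Oblivious and semi-oblivious boundedness for existential rules. *IJCAI*, 1581–1587, 2019. arXiv:2006.08467.

[3] P. Ostropolski-Nalewaja, J. Marcinkowski, D. Carral, S. Rudolph. A journey to the frontiers of query rewritability. *PODS*, 359–367, 2022. arXiv:2012.11269.

[4] M. Leclère, M.-L. Mugnier, F. Ulliana. On bounded positive existential rules. *Description Logics*, 2016.

[5] A. Calì, G. Gottlob, T. Lukasiewicz. A general Datalog-based framework for tractable query answering over ontologies. *PODS*, 77–86, 2009.

[6] A. Deutsch, A. Nash, J. Remmel. The chase revisited. *PODS*, 149–158, 2008.

[7] G. Gottlob, A. Nash. Data exchange: computing cores in polynomial time. *PODS*, 2006.

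[8] R. Fagin, P. G. Kolaitis, L. Popa. Data exchange: getting to the core. *ACM TODS* 30(1), 2005.

[9] B. Marnette. Generalized schema-mappings: from termination to tractability. *PODS*, 2009.

## A Proofs for Results in Section 4

**Proof of Lemma 5.** Choose $K\subseteq\mathrm{Ch}^N(B)$ with the fewest facts such that there is a homomorphism $\chi:\mathrm{Ch}^{N+1}(B)\to K$. By minimality, every endomorphism of the finite set $K$ is onto, and hence an automorphism. After composing $\chi$ with the inverse of $\chi|_K$, we may assume that $\chi$ is the identity on $K$.

Let $\rho$ fix the constants, and put $\rho(f(\vec t))=\chi(f(\rho(\vec t)))$. We show by induction that $\rho$ is defined on $\mathrm{Ch}^i(B)$ and maps it into $K$. First, $B=\chi(B)\subseteq K$. Next, if $h$ is a trigger in $\mathrm{Ch}^i(B)$, then $\rho h$ is a trigger in $K$ and produces some $\alpha\in\mathrm{Ch}^{N+1}(B)$. The map $\rho$ sends the fact produced by $h$ to $\chi(\alpha)\in K$. ∎

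**Proof of Proposition 6.** Let $G$ be a TG with $k$ nodes. Induction along its edges gives $G(B)\subseteq\mathrm{Ch}^k(B)$. The BCQ $\mathrm{Ch}^{k+1}(B)$ is entailed by $(P,B)$, so it maps into $G(B)$. Hence $N(B)\le k$.

Now suppose that $N(B)\le k$ for all $B$, where $k\ge1$. By Lemma 5, $\mathrm{Ch}^k(B)$ entails the same BCQs as $(P,B)$.

*$P$ is $\mathsf{FTG}$.* Let $G^1$ have one node for each rule with an extensional body. Let $G^{i+1}$ add a node for each other rule and each admissible choice of parents in $G^i$. Every intensional fact of $G^i(B)$ lies in some node, so induction gives $G^i(B)=\mathrm{Ch}^i(B)$. Thus $G^k$ is a finite TG. (If each node invents its own nulls, the same inductions give homomorphisms in place of inclusions, which suffices.)

*$P$ is $\mathsf{TDB}$.* The terms of $\mathrm{Ch}^i(B)$ have depth at most $i+1$.

*$P$ is $\mathsf{FUS}$.* Each fact of $\mathrm{Ch}^k(B)$ is derived from at most $a^k$ facts of $B$. So if $(P,B)$ entails a BCQ $Q$ with $n$ atoms, then so does $(P,D)$ for some $D\subseteq B$ with at most $na^k$ facts, over the predicates of $P$ and $Q$. Take all such small base instances $D$ with $(P,D)\models Q$, and turn their constants outside $Q$ into variables. Up to renaming, this gives finitely many BCQs. Their union is complete by the above and sound by (F2). ∎

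**Proof of Lemma 7.** Up to renaming, there are finitely many BCQs $Q$ of the given size. Since $P$ is constant-free, renaming constants carries rewritings to rewritings. So one number $m$ bounds the disjuncts of suitable rewritings of all these queries.

The instance $B$ satisfies a disjunct of the rewriting of $Q$, and hence so does some $D\subseteq B$ with $|D|\le m$. Thus $Q\to\mathrm{Ch}(D)$, and we may drop from $D$ the facts whose predicates are not in $P$. Up to renaming, there are finitely many such pairs $(Q,D)$. So one round $c\ge m$ serves them all. ∎

**Proof of Proposition 8.** Lemma 7 now holds for all finite null-free instances, with the same proof. Take $c$ for $n=1$, and let $I$ be the frozen $\mathrm{Ch}^i(B)$. Replacing maximal subterms that occur in $\mathrm{Ch}^i(B)$ by their frozen versions maps $\mathrm{Ch}(B)$ into $\mathrm{Ch}(I)$, by (F1) and induction on rounds. So a fact of $\mathrm{Ch}(B)$ over the terms of $\mathrm{Ch}^i(B)$ lies, once frozen, in $\mathrm{Ch}^c(I)$. Unfreezing puts it in $\mathrm{Ch}^{i+c}(B)$.

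Nulls of depth $j+1$ come from triggers that match facts of depth at most $j$. By induction on $j$, all facts of depth at most $j$ lie in $\mathrm{Ch}^{j(c+1)-1}(B)$. Hence $N(B)\le d(c+1)$. ∎

## B Proofs for Results in Section 5

**Proof of Lemma 9.** (a) Every null occurring in $\beta(T)$ has its birth fact in $\beta(T)$. Let $g$ agree with $\varphi$ on these nulls and fix the constants. Put $g(f(\vec t))=f(g(\vec t))$ for all other nulls.

We show $g(C^i)\subseteq C^{i+c}$ by induction. Let $\alpha$ be produced by a trigger $h$ in $C^i$. If $\alpha\in\beta(T)$, then $g(\alpha)=\varphi(\alpha)\in C^{i+1+c}$. Otherwise no null created by $h$ occurs in $\beta(T)$, so $g(\alpha)$ is produced by the trigger $gh$ in $C^{i+c}$. If $\rho\varphi=\rho$, then $\rho g=\rho$ by Lemma 5 and induction on depth.

(b) Let $t=t_0,\dots,t_j$ witness $t\in L(j,k)$. Extend the restriction of $g$ to $\beta(\{t\})$ to $g'$ as in (a). The terms $t_1,\dots,t_j$ are deeper than $t$, so they do not occur in $\beta(\{t\})$. Hence $g'(t_0),\dots,g'(t_j)$ is again a chain. It starts at $g(t)$ and ends in $C^{k+c}$.

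(c) Extend $\varphi$ by using $g_b$ on each block $b$ that meets $T$. The arguments of $b$ lie in $T$, so the extended map agrees with $g_b$ on the birth fact of $b$. It is therefore a homomorphism of delay $c$ on $\beta(T)$, and (a) applies. ∎

**Liftings.** For a bounded set $A\subseteq K$, put $\hat A=A\cup\beta(\text{terms of }A)$. This is a bounded set of shallow facts, so Lemma 7 maps it to early facts. Every null of $\hat A$ occurs in $\beta(\text{terms of }A)$. By Lemma 9(a), any homomorphism from $\hat A$ to early facts thus extends to an endomorphism of $C$. We call such an endomorphism a *lifting* of $A$.

**Proof of Lemma 10.** Let $u$ be a term of $K$, and let $g$ be a lifting of a fact containing $u$. Then $g(u)$ is early and $\rho g(u)\in\Gamma u$. So it suffices to bound the orbit of $\rho(t)$ for early $t$.

Put $m_d=1$ and $m_j=a\,m_{j+1}^a$. We show by downward induction on $j$ that $|\Gamma\rho(t)|\le m_j$ whenever $t\in L(j,k)$ and $k$ is bounded. For $j=d$ this is vacuous.

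Let $j<d$ and $O=\Gamma\rho(t)$. Suppose that $O$ has distinct elements $\theta_i\rho(t)$, for $1\le i\le m_j+1$. Take a lifting $g$ that sends $\bigcup_i\theta_i\rho(\beta(\{t\}))$ into $C^c$, with $c$ bounded, and put $t_i=g\theta_i\rho(t)$. Then $\rho(t_i)\in O$, and $t_i\in L(j,k+c)$ by Lemma 9(b). No endomorphism $g'$ of $C$ identifies two of the $t_i$, because $\rho g'g$ is injective on $K$.

Let $L=L(j+1,k+c)$, and let $b_i$ be the block of $t_i$. Let $\Gamma_i$ be the subgroup that fixes $\rho(b_i^+\cap L)$ pointwise. By induction, its index is at most $m_{j+1}^a$, so
$$\sum_i|\Gamma_i\rho(t_i)|\ \ge\ (m_j+1)\,\frac{|O|}{m_{j+1}^a}\ >\ a|O|.$$
Some element of $O$ therefore lies in more than $a$ of these sets. Two of the corresponding terms, say $t_1$ and $t_2$, are in different blocks, and $\gamma_1\rho(t_1)=\gamma_2\rho(t_2)$ for some $\gamma_i\in\Gamma_i$.

On the subterm-closed set $L\cup\{t_1,t_2\}$, define $\varphi=\rho$ on $L$ and $\varphi(t_i)=\gamma_i\rho(t_i)$. This is consistent, since $\gamma_i$ fixes $\rho(t_i)$ if $t_i\in L$. Apply Lemma 9(c) with $c=\infty$, using $\gamma_i\rho$ for $b_1,b_2$ and $\rho$ for all other blocks. The resulting endomorphism identifies $t_1$ and $t_2$, a contradiction. ∎

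**Proof of Lemma 11.** Let $Z$ be the set of constants inside the terms of $S$, and let $m=w|S|+1$. Form $\tilde B=\bigcup_{i=1}^m e_i(B)$, where $e_i$ fixes $Z$ and renames the other constants to new ones, private to copy $i$. Let $\pi:\tilde B\to B$ undo the renamings. These maps act on the chases by (F2), and each $e_i$ fixes $S$.

Given $Q$, let $S_Q$ be the set of terms of $S$ that occur in $Q$. Lemma 7, applied to $\tilde B$, yields a homomorphism
$$g:\bigcup_i e_i(Q)\to\mathrm{Ch}^c(D),\qquad D\subseteq\tilde B,\quad |D|\le c,$$
with $c$ bounded. The terms of $g(S_Q)$ have depth at most $d$, because $\pi$ sends them into $C^c$ and preserves depth. They contain fewer than $m$ constants in total, so they avoid the private constants of some copy $i$. Put
$$Y_Q=\pi g(S_Q),\qquad D_Q=\pi(D\cap e_i(B))\subseteq B.$$

Call $Q$ and $Q'$ *similar* if a permutation $\lambda$ of the constants fixes $Z$ pointwise and sends $(Q,D_Q)$ to $(Q',D_{Q'})$. These pairs consist of boundedly many shallow facts, so there are boundedly many similarity classes. Choose one $Q$ in each class, and let $Y$ be the union of their sets $Y_Q$.

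Let $Q'$ be similar to a chosen $Q$ via $\lambda$, and take the $g$, $D$ and $i$ of $Q$. Let $\pi'$ act as $\lambda\pi$ on the private constants of copy $i$ and as $\pi$ on all others. It sends $D\cap e_i(B)$ to $D_{Q'}$ and agrees with $\pi$ on the rest of $D$. So $\pi'(D)\subseteq B$. The map $\pi'ge_i\lambda^{-1}$ fixes the constants of $Q'$, and is thus a homomorphism $Q'\to C^c$. It sends each $t\in S_{Q'}=S_Q$ to $\pi'g(t)=\pi g(t)\in Y$. ∎

**Proof of Lemma 12.**

*Step 1: one bounded set.* Let $T$ be a bounded set of shallow terms. The set $A=\Gamma\rho(\beta(T))$ is bounded by Lemma 10. Take any lifting $g$ of $A$, and put $\theta=\rho g|_K$ and $s_T=g\theta^{-1}$. Then $\rho s_T$ is the identity on $K$. Since $A$ is $\Gamma$-invariant, $s_T(A)=g(A)$ is early. By Lemma 9(a), some move $g_T$ of bounded delay agrees with $s_T\rho$ on $T$.

*Step 2: all small sets over $S$.* Let $S$ be a set of at most $2a$ terms of $K$. We find an injective map $s^S$ on $S$ such that, for every set $X$ of at most $a$ shallow terms with $\rho(X)\subseteq S$, some move of bounded delay agrees with $s^S\rho$ on $X$.

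Apply Lemma 11 to the bounded set $\Gamma S$, with $n$ bounding the size of $\hat A$ in Step 1 for $|T|\le a$. Add the constants of $S$ to the resulting set $Y$. Run Step 1 for $T=X$, using the lifting that Lemma 11 provides for $Q=\hat A$. For a null $x\in X$, the term $\theta^{-1}\rho(x)$ belongs to $\Gamma S$ and occurs in $A$. Hence $g_X(x)=g\theta^{-1}\rho(x)\in Y$. Constants are fixed, so $g_X(X)\subseteq Y$.

Now run Step 1 once for $T=Y$, and let $s^S$ be the restriction of $s_Y$ to $S$. For $x\in X$ we get
$$g_Yg_X(x)=s_Y\rho g_X(x)=s^S\rho(x).$$
Let $c$ bound the delays of the moves $g_Yg_X$ for all $S$ and $X$.

*Step 3: all of $K$.* Call a nonempty set $X$ of shallow terms *tied* if it lies in one block and every $c$-move sends it into one block. Regard the sets $\rho(X)$, for tied $X$, as hyperedges on the terms of $K$.

Every connected component has at most $a$ terms. Otherwise, start with one hyperedge and add overlapping ones until their union $S$ first has more than $a$ terms. Then $|S|\le2a$. By Step 2, $s^S$ sends each of these hyperedges into one block. Blocks are disjoint, so it sends all of $S$ into one block. This is impossible, since $s^S$ is injective and a block has at most $a$ terms.

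Define $s$ as $s^S$ on each component $S$. If $X$ is tied, then some $c$-move agrees with $s\rho$ on $X$ by Step 2. If $X$ is nonempty and not tied, then some $c$-move spreads it over at least two blocks. ∎

**Proof of Lemma 13.** We use downward induction on $j$. For $j=d$, take the identity. For $j<d$, take $c$ and $s$ from Lemma 12, and put $k_p=k+(a-p)c$ for $0\le p\le a$. Let $\sigma$ be given by induction for $L(j+1,k_0)$. We prove the following claim by induction on $p$.

> If $X\subseteq L(j,k_p)$ has at most $p$ terms in each block, then some endomorphism of bounded delay agrees with $\sigma s\rho$ on $X$ and with $\sigma$ on $L(j+1,k_p)$.

The case $p=a$ and $X=L(j,k)$ gives the lemma. For $p=0$, take $\sigma$.

Let $p\ge1$, and suppose first that $X$ lies in one block. Take the $c$-move $g$ that Lemma 12 provides for $X$. By Lemma 9(b), $g$ sends $X$ into $L(j,k_{p-1})$ and $L(j+1,k_p)$ into $L(j+1,k_{p-1})$. Since $\rho g=\rho$, the choice of $\sigma$ gives $\sigma g=\sigma$ on $L(j+1,k_p)$. There are two cases.

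- If $g$ agrees with $s\rho$ on $X$, then $\sigma g$ is as required.
- Otherwise $g(X)$ has at most $p-1$ terms in each block. Let $g'$ be given by the claim for $p-1$ and $g(X)$. Then $g'g=\sigma s\rho g=\sigma s\rho$ on $X$, and $g'g=\sigma g=\sigma$ on $L(j+1,k_p)$.

For general $X$, let $g_b$ be the endomorphism just obtained for $X\cap b$, or $\sigma$ if this set is empty. The set $T=X\cup L(j+1,k_p)$ is closed under subterms. Define $\varphi$ as $\sigma s\rho$ on $X$ and as $\sigma$ on $L(j+1,k_p)$. The two values coincide on a common term, since both equal its image under $g_b$ for its block $b$.

For each block $b$ meeting $T$, the set $b^+\cap T$ is contained in $(X\cap b)\cup L(j+1,k_p)$, where $g_b$ agrees with $\varphi$. Lemma 9(c) therefore extends $\varphi$ to an endomorphism. Its delay exceeds that of $\sigma$ by at most $pc$. ∎
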